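\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,bm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\bm{A}}
\newcommand{\h}{\bm{h}}
\newcommand{\g}{\bm{g}}
\newcommand{\xs}{\bm{x}^*}
\newcommand{\xh}{\hat{\bm{x}}}
\newcommand{\cR}{\mathcal{R}_\eta}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Stable Recovery via $\ell_1^2-\eta\ell_2^2$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minimizing the weighted difference of squared norms (WDSN) $\ell_1^2-\eta\ell_2^2$, $0\le\eta\le1$, is a nonconvex method for sparse recovery. Yu and Huang recently proved that it recovers general signals stably under a restricted isometry property (RIP) of order $2k$. We give a short, self-contained proof of their theorem. First, H\"older's inequality bounds the effect of the negative quadratic term by the largest entry of the error. Then we apply the RIP on a single set of at most $2k$ coordinates, so that the error is never decomposed into blocks or into a convex combination of sparse vectors. The proof gives smaller constants under a weaker hypothesis; in particular, $\delta_{2k}<1/\sqrt5$ suffices for all $k$ and $\eta$. Finally, one additional lemma relaxes the hypothesis to the sharp condition $\delta_{2k}<1/\sqrt2$.
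\end{abstract}

\begin{keyword}
compressed sensing \sep stable recovery \sep $\ell_1^2-\eta\ell_2^2$ minimization \sep restricted isometry property \sep cone inequality
\end{keyword}

\end{frontmatter}

\section{Introduction}

In compressed sensing, a signal $\xs\in\mathbb{R}^n$ is to be estimated from the data
$$
\bm{b}=\A\xs+\bm{e},\qquad \|\bm{e}\|_2\le\varepsilon,
$$
where $\A\in\mathbb{R}^{m\times n}$ typically has far fewer rows than columns. Under the restricted isometry property (RIP) \cite{CT}, constrained $\ell_1$ minimization has an error controlled by $\varepsilon$ and by the $\ell_1$ distance $\sigma_k(\xs)_1$ from $\xs$ to the $k$-sparse vectors \cite{CRT}. Cand\`es \cite{Candes} proved this when the restricted isometry constant satisfies $\delta_{2k}<\sqrt2-1$. Cai and Zhang \cite{CZ} reached $\delta_{2k}<1/\sqrt2$, which is optimal by examples of Davies and Gribonval \cite{DG}.

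Guarantees of this type are also known for nonconvex penalties. For $\ell_1-\ell_2$ they were obtained by Yin et al.\ \cite{YLHX} and refined by Ge, Chen, and Ng \cite{GCN}. Tran and Webster \cite{TW} showed that the null space property (NSP) gives exact recovery for a large class of symmetric concave penalties. Here we consider the weighted difference of squared norms (WDSN) of Li and Ding \cite{LD},
$$
\cR(\bm{x}):=\|\bm{x}\|_1^2-\eta\|\bm{x}\|_2^2,\qquad 0\le\eta\le1,
$$
and the associated model
$$
\mathcal{P}_\eta^\varepsilon:\quad \min_{\bm{x}\in\mathbb{R}^n}\cR(\bm{x})\quad\text{s.t.}\quad\|\A\bm{x}-\bm{b}\|_2\le\varepsilon .
$$
Write $\delta:=\delta_{2k}$, $\theta:=\eta/\sqrt{k}$, and $\sigma:=\sigma_k(\xs)_1$. The main recovery theorem of Yu and Huang \cite[Theorem~4.5]{YH} states that if
\begin{equation}\label{eq:YH-condition}
D:=1-\theta-\delta\bigl[1+\sqrt2+(\sqrt2-1)\theta\bigr]>0,
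\end{equation}
then, for arbitrary $\xs$, every global minimizer $\xh$ of $\mathcal{P}_\eta^\varepsilon$ satisfies
\begin{equation}\label{eq:YH-bound}
\|\xh-\xs\|_2\le\frac{4\sqrt{1+\delta}}{D}\,\varepsilon+\frac{2\bigl[1+(\sqrt2-1)\delta\bigr]}{D}\,\frac{\sigma}{\sqrt{k}} .
\end{equation}

Their proof adapts that of \cite{Candes}. It cuts the error $\h=\xh-\xs$ into ordered blocks, bounds each block by the preceding one, and sums restricted orthogonality estimates over the blocks. An extra term $\eta\|\h\|_2$ from the cone inequality is carried through these steps and absorbed at the end. The other standard method writes the tail of $\h$ as a convex combination of sparse vectors, by a lemma proved inductively by Cai and Zhang \cite{CZ} and by Xu and Xu \cite{XX}. Given that lemma, \cite{XX} contains a very short argument for noiseless $\ell_1$ recovery, which is the closest predecessor of ours. The noisy versions in \cite{Baker,CZ} average quadratic identities over the decomposition and then solve a quadratic inequality.

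Both methods decompose $\h$ because the RIP applies only to sparse vectors. We avoid this step. If $\h_{\cT}$ consists of the $k$ largest entries of $\h$, the only quantity that needs estimating is $\langle\g,\h\rangle$, where $\g=(\bm{I}-\A^\top\A)\h_{\cT}$. We choose $k$ further coordinates where $\g$, rather than $\h$, is largest. Together with $\cT$, they control the entire inner product.

This paper makes two contributions. First, we prove \eqref{eq:YH-bound}, with smaller constants and under a weaker hypothesis, from two short lemmas. The proof has no decomposition of the tail, no restricted orthogonality lemma, and no term $\eta\|\h\|_2$, and it quotes no recovery result. Second, as a supplement, we extend stable WDSN recovery to the full range $\delta_{2k}<1/\sqrt2$. The algorithmic results of \cite{YH} are not considered here.

Section~\ref{sec:stable} contains the complete proof of the theorem of Yu and Huang. Section~\ref{sec:sharp} treats the sharp condition, and Section~\ref{sec:conclusion} gives concluding comments.

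\section{Stable Recovery via a Single Index Set}\label{sec:stable}

We fix $1\le k\le n$ and $0\le\eta\le1$, and keep the abbreviations $\delta$, $\theta$, and $\sigma$. The vector $\bm{v}_{\cS}$ agrees with $\bm{v}$ on $\cS$ and vanishes elsewhere. A \emph{leading set} of $\bm{v}$ is the index set of $k$ entries of largest magnitude, with ties broken arbitrarily. Thus $\sigma=\|\xs_{\cS^c}\|_1$ for a leading set $\cS$ of $\xs$.

\begin{definition}[Restricted isometry constant]
The constant $\delta=\delta_{2k}$ is the least nonnegative number such that $\bigl|\|\A\bm{v}\|_2^2-\|\bm{v}\|_2^2\bigr|\le\delta\|\bm{v}\|_2^2$ whenever $\bm{v}$ has at most $2k$ nonzero entries.
\end{definition}

Since $\bm{I}-\A^\top\A$ is symmetric, this says that its principal submatrices of order at most $2k$ have spectral norm at most $\delta$. We begin with the only property of the penalty that is needed.

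\begin{lemma}[Cone inequality]\label{lem:cone}
Suppose that $\cR(\xh)\le\cR(\xs)$, and let $\cT$ be a leading set of $\h:=\xh-\xs$. Then
$$
\|\h_{\cT^c}\|_1\le\|\h_{\cT}\|_1+\eta\|\h\|_\infty+2\sigma .
$$
\end{lemma}

\begin{proof}
The hypothesis and H\"older's inequality give
$$
\|\xh\|_1^2-\|\xs\|_1^2\le\eta\langle\h,\xh+\xs\rangle\le\eta\|\h\|_\infty\bigl(\|\xh\|_1+\|\xs\|_1\bigr),
$$
so $\|\xh\|_1-\|\xs\|_1\le\eta\|\h\|_\infty$. For a leading set $\cS$ of $\xs$, the triangle inequality on $\cS$ and on $\cS^c$, followed by the choice of $\cT$, yields
\[
\|\xh\|_1-\|\xs\|_1\ge\|\h_{\cS^c}\|_1-\|\h_{\cS}\|_1-2\sigma\ge\|\h_{\cT^c}\|_1-\|\h_{\cT}\|_1-2\sigma .\qedhere
\]
\end{proof}

The second lemma turns an inequality of this kind into an error bound.

\begin{lemma}[RIP estimate]\label{lem:rip}
Let $\cT$ be a leading set of $\h\in\mathbb{R}^n$, and suppose that $\|\h_{\cT^c}\|_1\le\sqrt{k}\,(\rho\|\h_{\cT}\|_2+s)$ with $\rho\ge1$ and $s\ge0$. Set $\kappa:=\sqrt{1+\rho^2}$. If $\kappa\delta<1$, then
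$$
\|\h\|_2\le\frac{\kappa\sqrt{1+\delta}\,\|\A\h\|_2+s}{1-\kappa\delta}.
$$
\end{lemma}

\begin{proof}
Put $a:=\|\h_{\cT}\|_2$, $r:=\rho a+s$, and $N:=\sqrt{a^2+r^2}$. Since $\cT$ is a leading set and $a\le r$, we have
\begin{equation}\label{eq:tail}
\|\h_{\cT^c}\|_\infty\le r/\sqrt{k},\qquad\|\h_{\cT^c}\|_1\le\sqrt{k}\,r .
\end{equation}
Multiplying these bounds gives $\|\h_{\cT^c}\|_2^2\le r^2$. Hence $\|\h\|_2\le N$, and it suffices to bound $N$.

Let $\g:=(\bm{I}-\A^\top\A)\h_{\cT}$, and let $\cU\subseteq\cT^c$ index the $k$ largest values of $|g_i|$ on $\cT^c$ (take $\cU=\cT^c$ if $|\cT^c|<k$). Let $\tau$ be the largest value of $|g_i|$ outside $\cT\cup\cU$, or $0$ if no index remains. By \eqref{eq:tail},
\begin{equation}\label{eq:key}
\begin{aligned}
\langle\g,\h_{\cT^c}\rangle
&\le\tau\|\h_{\cT^c}\|_1+\sum_{i\in\cU}(|g_i|-\tau)|h_i|\\
&\le\tau\sqrt{k}\,r+\frac{r}{\sqrt{k}}\bigl(\|\g_{\cU}\|_1-k\tau\bigr)
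=\frac{r}{\sqrt{k}}\|\g_{\cU}\|_1\le r\|\g_{\cU}\|_2 .
\end{aligned}
\end{equation}
The Cauchy--Schwarz inequality and the spectral norm bound on $\cT\cup\cU$ now give
$$
a^2-\langle\A\h_{\cT},\A\h\rangle=\langle\g,\h\rangle
\le a\|\g_{\cT}\|_2+r\|\g_{\cU}\|_2\le N\|\g_{\cT\cup\cU}\|_2\le N\delta a .
$$
As $\|\A\h_{\cT}\|_2\le\sqrt{1+\delta}\,a$, it follows that $a\le\delta N+\sqrt{1+\delta}\,\|\A\h\|_2$; this is trivial if $a=0$. By the triangle inequality in $\mathbb{R}^2$,
$$
N\le\kappa a+s\le\kappa\delta N+\kappa\sqrt{1+\delta}\,\|\A\h\|_2+s ,
$$
which is the required bound on $N$.
\end{proof}

The recovery theorem follows by combining the two lemmas.

\begin{theorem}[Stable recovery of general signals]\label{thm:main}
Let $\xs\in\mathbb{R}^n$ and $\bm{b}=\A\xs+\bm{e}$ with $\|\bm{e}\|_2\le\varepsilon$. Set $\kappa:=\sqrt{1+(1+\theta)^2}$. If $\kappa\delta<1$, then every global minimizer $\xh$ of $\mathcal{P}_\eta^\varepsilon$ satisfies
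\begin{equation}\label{eq:main}
\|\xh-\xs\|_2\le\frac{2\kappa\sqrt{1+\delta}\,\varepsilon+2\sigma/\sqrt{k}}{1-\kappa\delta}.
\end{equation}
\end{theorem}

\begin{proof}
Since $\xs$ is feasible, $\cR(\xh)\le\cR(\xs)$, and $\h:=\xh-\xs$ satisfies $\|\A\h\|_2\le2\varepsilon$. Insert $\|\h_{\cT}\|_1\le\sqrt{k}\|\h_{\cT}\|_2$ and $\|\h\|_\infty\le\|\h_{\cT}\|_2$ into Lemma~\ref{lem:cone}. Then Lemma~\ref{lem:rip} applies with $\rho=1+\theta$ and $s=2\sigma/\sqrt{k}$.
\end{proof}

\begin{corollary}[The theorem of Yu and Huang]\label{cor:YH}
Let $\xs$ and $\bm{b}$ be as in Theorem~\ref{thm:main}. If \eqref{eq:YH-condition} holds, then every global minimizer of $\mathcal{P}_\eta^\varepsilon$ satisfies \eqref{eq:YH-bound}.
\end{corollary}

\begin{proof}
Condition \eqref{eq:YH-condition} forces $\theta<1$. From $\kappa\le\sqrt2(1+\theta)$ we get $(1-\theta)\kappa\le\sqrt2$, and hence
$$
(1-\theta)(1-\kappa\delta)\ge1-\theta-\sqrt2\,\delta\ge D>0 .
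$$
So Theorem~\ref{thm:main} applies. Multiplying the numerator and denominator in \eqref{eq:main} by $1-\theta$ bounds the error by $\bigl(2\sqrt2\sqrt{1+\delta}\,\varepsilon+2\sigma/\sqrt{k}\bigr)/D$, which implies \eqref{eq:YH-bound}.
\end{proof}

\begin{remark}
The case $\sigma=0$ gives the result for $k$-sparse signals \cite[Theorem~3.5]{YH}. Since $\kappa\le\sqrt5$, Theorem~\ref{thm:main} covers $\delta<1/\sqrt5\approx0.447$ for all $k$ and $\eta$, whereas \eqref{eq:YH-condition} always requires $\delta<\sqrt2-1\approx0.414$. In particular, the blow-up of the constants for $k=1$ and $\eta\to1$, discussed in \cite[Remark~4.8]{YH}, is not forced by the penalty.
\end{remark}

\begin{remark}
Several ingredients are borrowed. Factoring the difference of squares is the first step in \cite{YH}; our change is to estimate it with $\|\h\|_\infty$. Pairing $\A\h$ with the image of the leading part of $\h$ is as in \cite{Candes}, and the bounds \eqref{eq:tail} are the starting point of \cite{CZ,XX}. Inequality \eqref{eq:key} is an elementary fact about maximizing a linear function, and is the dual counterpart of the convex decomposition in those papers; a related duality of norms appears in \cite{AFS}. The spectral norm form of the RIP was used in this way by Foucart \cite{Foucart} for thresholding algorithms. Thresholds of the form $(1+\rho^2)^{-1/2}$ have been obtained through convex decompositions in \cite{CZ,GCN,TG}. The simplification here comes from applying \eqref{eq:key} directly to $\g$.
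\end{remark}

\section{Stable Recovery under the Sharp $\delta_{2k}$ Condition}\label{sec:sharp}

This section is not needed for Corollary~\ref{cor:YH}. For $\eta=0$, Theorem~\ref{thm:main} already gives the condition $\delta<1/\sqrt2$ of \cite{CZ}. To obtain it for every $\eta$, we remove the term $\eta\|\h\|_\infty$ from Lemma~\ref{lem:cone}. The idea of exploiting the permutation symmetry of the penalty comes from the majorization argument of Tran and Webster \cite{TW} for exactly sparse signals.

\begin{lemma}[Refined cone inequality]\label{lem:refined}
Under the assumptions of Lemma~\ref{lem:cone},
$$
\|\h_{\cT^c}\|_1\le\|\h_{\cT}\|_1+(2+\eta/k)\,\sigma .
$$
\end{lemma}

\begin{proof}
We may assume that $k<n$ and $W:=\|\xh\|_1+\|\xs\|_1>0$. Let $(p_i)$, $(q_i)$, and $(z_i)$ be the nonincreasing rearrangements of $|\xs|$, $|\xh|$, and their entrywise maximum, respectively. Set
$$
d:=\|\xh\|_1-\|\xs\|_1=\sum_{i=1}^n(q_i-p_i),\qquad\mu:=\sum_{i\le k}(z_i-p_i).
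$$
Since $p_i,q_i\le z_i$, we have $\mu\ge0$ and $q_i-p_i\le\mu$ for $i\le k$.

Let $\cV$ be a leading set of the entrywise maximum. Use $|h_i|\le|x_i^*|+|\hat x_i|$ outside $\cV$, and $-|h_i|\le|x_i^*|+|\hat x_i|-2\max\{|x_i^*|,|\hat x_i|\}$ on $\cV$. This gives
\begin{equation}\label{eq:defect}
\|\h_{\cT^c}\|_1-\|\h_{\cT}\|_1\le\|\h_{\cV^c}\|_1-\|\h_{\cV}\|_1\le W-2\sum_{i\le k}z_i=d-2\mu+2\sigma .
\end{equation}

To bound $d$, put $w_i:=p_i+q_i$, $\tau:=w_{k+1}$, and $W_k:=\sum_{i\le k}w_i$. The $w_i$ are nonincreasing with sum $W$, so $W_k>0$ and $k\tau\le W_k\le W-\eta\tau$. The hypothesis $\cR(\xh)\le\cR(\xs)$ reads $Wd\le\eta\sum_iw_i(q_i-p_i)$, that is,
$$
(W-\eta\tau)\,d\le\eta\sum_{i=1}^n(w_i-\tau)(q_i-p_i).
$$
The $i$th summand is at most $w_i\mu$ if $i\le k$, and at most $\tau p_i$ if $i>k$. The sum is therefore at most $W_k\mu+\tau\sigma\le(W-\eta\tau)(\mu+\sigma/k)$. Hence $d\le\eta(\mu+\sigma/k)$, and \eqref{eq:defect} proves the lemma.
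\end{proof}

\begin{theorem}[Stable recovery for $\delta_{2k}<1/\sqrt2$]\label{thm:sharp}
Let $\xs$ and $\bm{b}$ be as in Theorem~\ref{thm:main}. If $\delta<1/\sqrt2$, then every global minimizer $\xh$ of $\mathcal{P}_\eta^\varepsilon$ satisfies
$$
\|\xh-\xs\|_2\le\frac{2\sqrt{2(1+\delta)}\,\varepsilon+(2+\eta/k)\,\sigma/\sqrt{k}}{1-\sqrt2\,\delta}.
$$
\end{theorem}

\begin{proof}
As before, $\cR(\xh)\le\cR(\xs)$ and $\|\A\h\|_2\le2\varepsilon$. By Lemma~\ref{lem:refined}, we may apply Lemma~\ref{lem:rip} with $\rho=1$ and $s=(2+\eta/k)\sigma/\sqrt{k}$.
\end{proof}

\begin{remark}
For no $\eta\in[0,1]$ can $1/\sqrt2$ be replaced by a larger constant independent of $k$. The construction of \cite{DG,CZ} adapts as follows. For $k\ge2$, let $t:=\sqrt2-1$ and $L:=\lfloor(k-1)/t\rfloor\ge k$. Let $\bm{v}\in\mathbb{R}^{k+L}$ have $k$ entries equal to $1$ followed by $L$ entries equal to $t$, and set
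$$
\beta:=\frac{k(1+t^2)}{k+Lt^2},\qquad
\A:=\sqrt{\frac{2}{2-\beta}}\left(\bm{I}-\frac{\bm{v}\bm{v}^\top}{\|\bm{v}\|_2^2}\right).
$$
Every $2k$-sparse unit vector $\bm{u}$ satisfies $\langle\bm{u},\bm{v}\rangle^2\le\beta\|\bm{v}\|_2^2$, so $\delta_{2k}\le\beta/(2-\beta)$. As $k\to\infty$, we have $\beta\to2t$, and this bound tends to $1/\sqrt2$. Let $\xs$ be the indicator vector of the first $k$ coordinates. Then $\A(\xs-\bm{v})=\A\xs$, but $\cR(\xs-\bm{v})\le(k-1)^2<k^2-k\le\cR(\xs)$. Thus $\xs$ is not recovered even from exact data.
\end{remark}

\begin{remark}
Suppose that $\A$ has the classical NSP, namely $\|\bm{v}_{\cS}\|_1<\|\bm{v}_{\cS^c}\|_1$ for all nonzero $\bm{v}\in\ker\A$ and all $|\cS|\le k$. Lemma~\ref{lem:refined} with $\sigma=0$ shows that every $k$-sparse $\xs$ is the unique minimizer of $\mathcal{P}_\eta^0$ with $\bm{b}=\A\xs$. This contains the exact recovery result \cite[Theorem~2.4]{YH}, which assumes a stronger null space condition. This consequence can also be deduced from \cite[Theorem~3.1]{TW}, applied to $\sqrt{\cR}$.
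\end{remark}

\section{Conclusion}\label{sec:conclusion}

The stable recovery theorem for WDSN minimization follows from H\"older's inequality and the RIP on one index set, chosen according to the entries of $(\bm{I}-\A^\top\A)\h_{\cT}$. With a refined cone inequality, the same estimate gives the sharp condition $\delta_{2k}<1/\sqrt2$ for every $\eta\in[0,1]$. Since Lemma~\ref{lem:rip} does not involve the penalty, a natural next step is to determine which other nonconvex penalties satisfy an inequality like that of Lemma~\ref{lem:refined}.

\end{document}
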